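# On the Exponents of Stability of Sets Defined by Equalities and Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint system is $k$-stable at a feasible point if every smooth perturbation of size $\epsilon$ has a solution within $O(\epsilon^{1/k})$ of that point. Bonnans and Launay proved that the best $k$ never lies between 1 and 2. They suggested that integer values are special and are governed by the first $k$ derivatives. We determine which exponents occur when the number of variables is unrestricted. For data of finite smoothness, they are 1 and all reals $\ge2$. For $C^\infty$ data of finite codimension, they are 1 and the rationals $\ge 2$. For $C^\infty$ data with independent equality gradients, they are 1, 2, and the rationals $\ge3$. In this last class, one inequality gives exactly $1,2,3,4$, and the rationals $\ge5$; with two inequalities, the only nonintegers below 4 are $10/3$, $7/2$, and $18/5$. Finally, for $C^\infty$ data and an integer $k\ge2$, $k$-stability under $C^k$ perturbations is decided by the derivatives up to order $2k-1$, and in general not by fewer.

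**Key Words.** Stability analysis, nonlinear constraints, constraint qualification, Hölder exponents, finite determinacy.

## 1. Introduction

Let $f=(g,h)$ map a neighborhood of the origin of $\mathbb R^n$ into $\mathbb R^p\times\mathbb R^q$, with $f(0)=0$ and $p+q\ge1$. Put

$$D=\{x;\ g(x)=0,\ h(x)\le0\},$$

and let $D^\epsilon$ be defined in the same way by a smooth family $f^\epsilon$ with $f^0=f$. We ask for the smallest $k$ such that

$$\operatorname{dist}(0,D^\epsilon)=O(\epsilon^{1/k})\tag{1}$$

for every such family.

By Robinson's theorem (Ref. 2), $k=1$ is possible exactly under the condition of Mangasarian and Fromovitz. Bonnans and Launay (Ref. 1) introduced (1) for arbitrary $k$. They proved that it improves to $k=1$ whenever it holds with $k<2$. They also characterized the case $k=2$ when the equality gradients are independent. From examples in one variable, they drew two expectations: integer exponents should play a special role, and stability of integer order $k$ should be tied to the first $k$ derivatives.

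We determine how far these expectations are right. The table lists the finite exponents that occur, for unrestricted $n$.

| Data and perturbations | Exponents |
|---|---|
| $C^l$ data and perturbations, $l\ge2$ varying | 1 and all reals $\ge2$ |
| $C^\infty$ data of finite codimension, $C^\infty$ perturbations | 1 and all rationals $\ge2$ |
| $C^\infty$ data, continuous perturbations | 1, 2, and all rationals $\ge3$ |
| $C^\infty$ data, independent equality gradients, any fixed $q\ge3$ | 1, 2, and all rationals $\ge3$ |
| The same with $q=2$, outside the interval $(4,13/3)$ | $1,2,3,\frac{10}3,\frac72,\frac{18}5,4$, and all rationals $\ge\frac{13}3$ |
| The same with $q=1$ | $1,2,3,4$, and all rationals $\ge5$ |

Thus the gap found in Ref. 1 is the only universal one. Further gaps appear when the equality gradients are independent, and in that case $k$ derivatives do decide $k$-stability. Without that hypothesis, the exact number for $C^k$ perturbations is $2k-1$.

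Sufficient conditions for Hölder estimates without regularity have been developed by Frankowska (Ref. 3) and in the work surveyed by Arutyunov (Ref. 4). For semialgebraic mappings, Lee and Pham (Ref. 5) relate openness to Hölder regularity, and Refs. 6–7 bound the exponents of error bounds. The rationality of the Łojasiewicz exponents of a fixed analytic system is classical (Ref. 8). It does not apply directly to (1), which involves all smooth perturbations at once. Restrictions on possible exponents are known for holomorphic mappings (Płoski, Ref. 9) and for the trust region problem (Jiang and Li, Ref. 10). Solvability under continuous perturbations was reduced to an extension problem by Franek and Krčál (Ref. 11), whose idea we use. Its relation to smooth perturbations is discussed by Coffman and Lebl (Ref. 12). We know of no earlier determination of the exponents in (1).

Section 2 contains the definitions and statements. Section 3 treats continuous perturbations and the gap between 2 and 3. Sections 4 and 5 deal with independent equality gradients, and Section 6 with dependent ones. Section 7 proves rationality in finite codimension.

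## 2. Concept of Stability Exponent

All considerations are local at 0. Put $\mathcal K=\{0\}\times\mathbb R^q_-$, so that $D=f^{-1}(\mathcal K)$, and let $B_r$ be the closed ball of radius $r$. On $\mathbb R^p\times\mathbb R^q$, we use the maximum of the Euclidean norm of the first block and the sup norm of the second. We write $A\lesssim B$ if $A$ is at most a constant times $B$, and $A\asymp B$ if this holds in both directions. The letter $c$ denotes positive constants. Standard facts of semialgebraic geometry are taken from Ref. 13.

**Definition 2.1.** Let $f$ be $C^l$, with $1\le l\le\infty$, and let $k\ge1$ be real. The system is *$(k,l)$-stable* if (1) holds for every $C^l$ mapping $(\epsilon,x)\mapsto f^\epsilon(x)$, $\epsilon\ge0$, with $f^0=f$. The infimum of these $k$ is the *exponent* $\kappa_l\in[1,\infty]$.

For $l\ge k$, this is the $k$-stability of Ref. 1.

**Definition 2.2.** Let $\mu(r)$ be the infimum of $\|\varphi\|_\infty$ over the continuous $\varphi$ on $B_r$ such that $f+\varphi$ takes no value in $\mathcal K$. The system is *robustly $k$-stable* if $\mu(r)\ge cr^k$ for small $r$. The infimum of these $k$ is denoted by $\kappa_0$.

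Since $f^\epsilon-f=O(\epsilon)$, robust $k$-stability implies $(k,l)$-stability.

**Definition 2.3.** Let $\mathcal E$ be the ring of $C^\infty$ germs at 0, and $(e_j)$ the canonical basis of $\mathbb R^{p+q}$. The system has *finite codimension* if the submodule of $\mathcal E^{p+q}$ generated by all $\partial f/\partial x_j$, all $g_ie_j$, and all $h_ie_{p+i}$ has finite codimension over $\mathbb R$.

This is the usual genericity condition of singularity theory. It imposes nothing on any finite set of derivatives; see Section 7.

**Theorem 2.1.**

(a) If $l\ge2$, then $\kappa_l\notin(1,2)$. For every real $k\ge2$, and $l=\lceil k\rceil$, there is a $(k,l)$-stable system of class $C^l$ with $\kappa_l=k$.

(b) If a $C^\infty$ system has finite codimension and $\kappa_\infty<\infty$, then $\kappa_\infty$ is rational and attained. The values so obtained are exactly 1 and the rationals $\ge2$.

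The first assertion of (a) is Theorem 3.1 of Ref. 1, whose proof only perturbs the right-hand sides.

**Theorem 2.2.** If $f$ is $C^\infty$ and $\kappa_0<\infty$, then $\kappa_0$ is attained. The values so obtained are exactly 1, 2, and the rationals $\ge3$. For such data, robust $k$-stability depends only on the derivatives at 0 of order at most $k$.

**Theorem 2.3.** Consider $C^\infty$ systems with $q\ge1$ inequalities whose equality gradients, if any, are independent at 0. Then $\kappa_0$ and all the $\kappa_l$ have a common value $\kappa$. The set $\Sigma_q$ of finite values of $\kappa$ consists of rationals, and

(a) $\Sigma_1=\{1,2,3,4\}\cup(\mathbb Q\cap[5,\infty))$;

(b) $\Sigma_2\cap[1,4]=\{1,2,3,10/3,7/2,18/5,4\}$, and $\Sigma_2$ contains every rational $\ge13/3$;

(c) $\Sigma_q=\{1,2\}\cup(\mathbb Q\cap[3,\infty))$ for $q\ge3$.

**Theorem 2.4.**

(a) For $C^\infty$ data and finite $l$, $(k,l)$-stability depends only on the derivatives at 0 of order at most $k+l-1$.

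(b) For every integer $k\ge2$, there are two polynomial systems with the same derivatives up to order $2k-2$, such that the first is $(k,k)$-stable and the second becomes infeasible under a polynomial perturbation.

## 3. Robust $k$-Stability and the Case $2<k<3$

Theorem 2.2 rests on two lemmas.

**Lemma 3.1.** If $f$ is polynomial, then $\mu$ is semialgebraic.

**Proof.** For $r,\eta>0$, put

$$X_\eta=\{x\in B_r;\ h_i(x)\le-\eta\ \text{ for all } i\},\qquad A_\eta=\{x\in X_\eta;\ |g(x)|\ge\eta\}.$$

Following the idea of Ref. 11, we claim that $\mu(r)<\eta$ iff $g|_{A_\eta}$ extends to a continuous mapping $X_\eta\to\mathbb R^p\setminus\{0\}$. For $p=0$, this means that $X_\eta$ is empty.

Suppose that $\|\varphi\|_\infty<\eta$ and that $f+\varphi$ avoids $\mathcal K$. Write $\varphi=(\varphi_g,\varphi_h)$. Then $g+\varphi_g$ has no zero on $X_\eta$, and $g+s\varphi_g$ has none on $A_\eta$ for $0\le s\le1$. Borsuk's homotopy extension theorem gives the extension.

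Conversely, let $G$ be an extension, and continue it to $B_r$ by Tietze's theorem. By compactness, for $\eta'<\eta$ close to $\eta$, we have $G\ne0$ on $X_{\eta'}$ and $\langle G,g\rangle>0$ on $A_{\eta'}$. For $\delta>0$, the mapping

$$\tilde g=(1-\eta'/|g|)_+\,g+\delta G$$

therefore has no zero on $X_{\eta'}$. For small $\delta$, it satisfies $\|\tilde g-g\|_\infty<\eta$. The system $\tilde g=0$, $h_i+\eta'\le0$ has no solution in $B_r$, which proves the claim.

By Hardt's triviality theorem, the quadrant of parameters $(r,\eta)$ is a finite union of connected semialgebraic sets over which the pair $(X_\eta,A_\eta)$ is topologically trivial. Over each of them, $g|_{A_\eta}$ varies by a homotopy, so its extendability does not change. Hence $\{(r,\eta);\ \mu(r)<\eta\}$ is semialgebraic. □

**Lemma 3.2.** If $f$ is $C^3$ and robustly $k$-stable with $k<3$, then it is robustly 2-stable.

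**Proof.** Let $I$ be the set of indexes $i$ such that $Dh_i(0)x<0$ for some $x$ with $Df(0)x\in\mathcal K$. Let $F$ consist of $g$ and the $h_i$ with $i\notin I$, and let $\mathcal K_F$ be the corresponding cone. Put $L=DF(0)$ and $B=Dh_I(0)$. Lemmas 4.1 and 4.2 of Ref. 1, with their proofs, give a vector $y^0\in\ker L$ with $By^0\le-1$ componentwise, and the estimate

$$|Lx|\lesssim\operatorname{dist}(Lx,\mathcal K_F).$$

Write $x=y+z$, with $y\in\ker L$ and $z\perp\ker L$. There is then a constant $M$ such that

$$x\in B_r,\quad \operatorname{dist}(F(x),\mathcal K_F)\le r^2\quad\Longrightarrow\quad|z|\le Mr^2.\tag{2}$$

Let $Q$ be the quadratic part of $F$, and put $F_0(y,z)=Lz+Q(y)$. On $\Omega_r=\{|y|\le2r,\ |z|\le Mr^2\}$, we have

$$F(x)=F_0(y,z)+O(r^3),\qquad h_I(x)=By+O(r^2).\tag{3}$$

We claim that there is $\nu>0$ such that, for every continuous $\psi$ on $\Omega_1$ with $\|\psi\|_\infty\le\nu$, the system

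$$F_0+\psi\in\mathcal K_F,\qquad By\le-\nu\tag{4}$$

has a solution in $\Omega_1$.

By (3), there is $M'$ such that $x\in\Omega_r$ and $h_I(x)\le0$ imply $By\le(M'-1)r^2$. For small $r$, the mapping

$$S(x)=(y/r+M'ry^0,\ z/r^2)$$

sends $B_r\cap\Omega_r$ into $\Omega_1$. On this set, $\varphi=r^2(F_0+\psi)\circ S-F$ has norm at most $O(r^3)+\nu r^2$. Since $k<3$, we can fix $r$, and then $\nu\le r$, so that this bound is less than $\min(\mu(r),r^2)$. Extend $\varphi$ to $B_r$ by projecting onto the convex set $B_r\cap\Omega_r$. Some $x\in B_r$ then satisfies $F(x)+\varphi(x)\in\mathcal K_F$ and $h_I(x)\le0$. By (2), it lies in $\Omega_r$, and $S(x)$ solves (4). This proves the claim.

Now let $s$ be small, and let $\varphi$ be a continuous perturbation of $f$ on $B_{3s}$ of norm at most $\nu s^2/2$. By (3), the claim applies to

$$\psi(y,z)=s^{-2}(F+\varphi_F)(sy+s^2z)-F_0(y,z).$$

At the resulting point $sy+s^2z$, we have $F+\varphi_F\in\mathcal K_F$ and $h_I+\varphi_I\le-\nu s+O(s^2)<0$. Hence $\mu(3s)\ge\nu s^2/2$. □

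**Proof of Theorem 2.2.** Let $T$ be the Taylor polynomial of $f$ of degree $\lfloor k\rfloor$. Then

$$|\mu_f(r)-\mu_T(r)|\le\sup_{B_r}|f-T|=o(r^k),$$

which proves the last assertion. If $f$ is robustly $k$-stable, Lemma 3.1 gives $\mu_f(r)\sim\mu_T(r)\sim cr^\kappa$ with $\kappa$ rational. Thus $\kappa_0=\kappa$ is attained. It is at least 1, because $\mu(r)=O(r)$.

Lemma 3.2 excludes the interval $(2,3)$. If $\kappa_0<2$, the condition of Mangasarian and Fromovitz holds by Theorem 3.1 of Ref. 1, and Lemma 4.1 below gives $\kappa_0=1$. All the remaining values are realized in Section 4. □

## 4. Some Results Concerning Systems of Inequalities

**Lemma 4.1.** Let $f$ be $C^l$, let the equality gradients be independent, and let $k\ge1$. Then $(k,l)$-stability and robust $k$-stability are both equivalent to the following property: for some $c>0$ and every small $r$, there is $x\in B_r$ with

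$$g(x)=0,\qquad h_i(x)\le-cr^k\ \text{ for all } i.\tag{5}$$

**Proof.** The perturbation $h_i+\epsilon$ shows that $(k,l)$-stability implies (5). Conversely, choose coordinates in which $g$ is the projection onto the first $p$ variables, and let $x$ satisfy (5). If $\|\varphi\|_\infty\le\eta$, Brouwer's theorem gives $v\in\mathbb R^p$ with $|v|\le\eta$ and $v+\varphi_g(x+(v,0))=0$. At $x+(v,0)$, the perturbed inequality functions are at most $-cr^k+O(\eta)$. Taking for $\eta$ a small multiple of $r^k$, we obtain $\mu(2r)\gtrsim r^k$. □

The exponents in Theorem 2.3 therefore coincide, and they are rational and attained when finite. Restricting $h$ to the manifold $g=0$, we may assume that $p=0$.

The examples all come from one quartic form. For integers $0\le a<b$, put $\alpha=a/b$. For $x=(x_0,\dots,x_{b-1})\ne0$, define

$$Tx=(x_1,\dots,x_{b-1},0),\qquad e(x)=\min_{s\in\mathbb R}\frac{|Tx-sx|}{|x|},$$

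$$P(x)=|x|^2|Tx|^2-\langle x,Tx\rangle^2=|x|^4e(x)^2.$$

**Lemma 4.2.** We have $|x_a|\lesssim|x|\,e(x)^\alpha$. At $x=r(1,s,\dots,s^{b-1})$, with $r>0$ and $0<s<1$, we have $x_a=rs^a$ and $e(x)\le s^b$.

**Proof.** The minimizing $s$ satisfies $|s|\le1$, so $|T^jx-s^jx|\le j\,e(x)|x|$. Since $T^b=0$, this gives $|s|^b\le b\,e(x)$. Consequently,

$$|x_a|\le|T^ax|\le(|s|^a+a\,e(x))|x|\lesssim e(x)^\alpha|x|.$$

At the stated point, $Tx-sx=(0,\dots,0,-rs^b)$. □

**Proof of Theorem 2.3, except the description of $\Sigma_2\cap(3,4)$.** The intervals $(1,2)$ and $(2,3)$ were excluded in Section 3. The inequality $-x^k\le0$ realizes the integer $k$. Repeating a constraint shows that $\Sigma_q\subset\Sigma_{q+1}$.

Let $q=1$ and $\kappa>2$. Then $\nabla h(0)=0$ and the Hessian is positive semidefinite. The splitting lemma gives coordinates in which $h=|w|^2+F(y)$, with $F=O(|y|^3)$. If the cubic part of $F$ is nonzero, then $\kappa=3$. If it vanishes and the quartic part takes a negative value, then $\kappa=4$. Otherwise $-F\lesssim|y|^5$, and $\kappa\ge5$.

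It remains to construct examples. For real $d>m$, put

$$k=m+\frac{2(d-m)}{2-\alpha}.\tag{6}$$

For any constants $c_1,c_2>0$, the minimum over $e\ge0$ of $c_1r^me^2-c_2r^de^\alpha$ is a negative multiple of $r^k$. This order is reached when $e$ is a small multiple of $r^{(d-m)/(2-\alpha)}$. In each example below, Lemma 4.2 bounds $\max_ih_i$ from below by such an expression wherever it is negative, with $r=|x|$. It also bounds $\max_ih_i$ from above by such an expression, with $e=s^b$, at the points $r(1,s,\dots,s^{b-1})$. The exponent is therefore (6). For rational $d$ and $m$, it takes every rational value in $[d,2d-m)$ as $\alpha$ varies.

*One inequality.* Take $h=P(x)-x_0^{d-1}x_a$, with an integer $d\ge5$. Here $m=4$, and we obtain all rationals $\ge5$.

*Two inequalities.* For $j=1$ or 2, take

$$h_\pm(x,w)=P(x)-w^jx_0^{3-j}x_a\pm(w^3-x_0^4).$$

If $|x|\le1$ and $|w|\ge2|x|^{4/3}$, then $|w^3-x_0^4|\ge|w|^j|x|^{4-j}$, so $\max h_\pm\ge0$. For the upper bound, choose $w=r^{4/3}$. Here $m=4$ and $d=4+j/3$, and we obtain all rationals in $[13/3,16/3)$.

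*Three inequalities.* For $u\in\mathbb R^2$, let $S(x,u)$ be the Gram matrix of $(x,Tx)$ minus $uu^t$. Put

$$\tau=(S_{11}+S_{22})/2,\qquad \zeta=(S_{11}-S_{22})/2+\mathrm iS_{12},\qquad \omega=e^{2\pi\mathrm i/3}.$$

For an integer $d\ge3$, take

$$h_j(x,u)=\tau+4\operatorname{Re}(\omega^j\zeta)-x_0^{d-1}x_a,\qquad j=1,2,3.$$

The eigenvalues of $S$ are $\tau\pm|\zeta|$. Since $S$ is nonnegative on $u^\perp$, we have $\tau\ge-|\zeta|$. Hence, in the operator norm,

$$\|S\|/2\le\tau+2|\zeta|\le\max_j\,[\tau+4\operatorname{Re}(\omega^j\zeta)]\le4\|S\|.$$

The minimum of $\|S\|$ over $u$ is the smallest eigenvalue of the Gram matrix. It is comparable to $P(x)/|x|^2=|x|^2e(x)^2$, and is reached with $|u|\lesssim|x|$. Here $m=2$, and we obtain all rationals $\ge3$. □

**Remark 4.1.** For $C^3$ data with independent equality gradients, Lemmas 3.2 and 4.1 show that the second-order condition of Ref. 1 characterizes $k$-stability for every $k\in[2,3)$.

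## 5. Study of Two Inequalities

The following result completes the proof of Theorem 2.3.

**Theorem 5.1.** $\Sigma_2\cap(3,4)=\{10/3,\ 7/2,\ 18/5\}$.

We use two classical facts. First, the range of a pair of real quadratic forms is convex (Dines, Ref. 14). Thus, if the forms are never both negative, some convex combination of them is positive semidefinite.

Second, an irreducible real polynomial that changes sign divides every polynomial vanishing on its real zero set (Ref. 13, Theorem 4.5.1). It occurs with even multiplicity in every nonzero semidefinite polynomial.

**Lemma 5.1.** Let $\Gamma_1,\Gamma_2$ be nonzero cubic forms with $\Gamma_1\Gamma_2\le0$. Then either they are proportional, or $\Gamma_1=-LP_1$ and $\Gamma_2=LP_2$, with $L$ linear and $P_1,P_2$ positive semidefinite.

**Proof.** The two forms have the same sign-changing irreducible factors of odd multiplicity. Dividing by the product of these factors leaves semidefinite forms, which have even degree. The product therefore has degree 3 or 1. □

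**Proof of Theorem 5.1.** The three values are realized by

$$(w^2-zy^2,\ z^2-wy),\qquad(w^2-y^3,\ -wy^2),\qquad(w^2-zy^2,\ z^3-wy^2).$$

At feasible points of $B_r$, these systems give respectively $|z|\le r^{4/3}$, $|w|\le r^{3/2}$, and $|w|\le r^{8/5}$. Their exponents are thus at least $10/3$, $7/2$, and $18/5$. Equality follows from (5), with $y=r$ and, respectively,

$$(z,w)=\tfrac14(r^{4/3},r^{5/3}),\qquad w=\tfrac12r^{3/2},\qquad(z,w)=\tfrac12(r^{6/5},r^{8/5}).$$

Conversely, let $3<\kappa<4$. Denote by $Q=(Q_1,Q_2)$ and $C=(C_1,C_2)$ the quadratic and cubic parts of $h$. For small $r$, choose $x(r)\in B_r$ with

$$h_1,\,h_2\le-\gamma\ \text{ at } x(r),\qquad\gamma=cr^\kappa.$$

Note that $r^4=o(\gamma)$.

We first show that both gradients vanish at 0. Otherwise, we may assume that $h_1=-x_1$.

If $\nabla h_2(0)\ne0$, it is a positive multiple of $e_1$, because $\kappa>1$. Then $h_2$ is a positive function times $x_1+\psi(x_2,\dots,x_n)$. So $\kappa$ is the exponent of the single inequality $\psi\le0$, contrary to Theorem 2.3(a).

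If $\nabla h_2(0)=0$, then $Q_2\ge0$, because $\kappa>2$. Moreover, $C_2\ge0$ on $Y^+=\{y\in\ker Q_2;\ y_1\ge0\}$, since otherwise the points $ry+r^3e_1$ would give $\kappa\le3$. A point $x$ with $x_1\ge0$, at distance $w$ from $\ker Q_2$, lies within $O(w)$ of $Y^+$. Therefore,

$$h_2(x)\ge cw^2-O(w|x|^2+|x|^4)\ge-O(|x|^4),$$

and $\kappa\ge4$, again a contradiction.

Now put

$$Z=\{x;\ Q_1(x)\le0,\ Q_2(x)\le0\},\qquad N=\ker Q_1\cap\ker Q_2.$$

*Case 1: $Z\ne N$.* Since $\kappa>2$, there is $\lambda$ in the unit simplex with $Q_\lambda=\lambda\cdot Q\ge0$. Put $C_\lambda=\lambda\cdot C$ and $Y=\ker Q_\lambda$, so that $Z\subset Y$.

If $v\in Z\setminus N$, then $\nabla(Q_1-Q_2)(v)\ne0$. Consequently, a point $rv+o(r)$ at which $|h_1-h_2|\le\varrho=o(r^2)$ can be moved by $O(\varrho/r)$ so as to satisfy $h_1=h_2$. We call this *balancing* the point. At a balanced point, both $h_i$ equal $\lambda\cdot h$.

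We claim that $C_\lambda$ vanishes on $Z$. As $Z\setminus N$ is symmetric and dense in $Z$, there would otherwise be $v\in Z\setminus N$ with $C_\lambda(v)<0$. If $Q(v)=0$, balancing $rv$ costs a displacement $O(r^2)$ and gives $\kappa\le3$. If, say, $Q_2(v)<0$, then $\lambda=(1,0)$, and $rv$ itself gives $\kappa\le3$. This proves the claim.

Let $\rho=\max(Q_1,Q_2)$ on $Y$. Write $x(r)=y+w$, with $y\in Y$ and $w\perp Y$. The inequalities $h_i\le0$ and $\lambda\cdot h\le-\gamma$ give

$$\rho(y)\lesssim r|w|+r^3,\qquad\gamma+|w|^2\lesssim|C_\lambda(y)|.\tag{7}$$

Hence the estimate

$$|C_\lambda(y)|\lesssim|y|\rho(y)\quad\text{on } Y\tag{8}$$

cannot hold: together with (7), it would give $\gamma\lesssim r^4$.

Assume that $\lambda_1>0$, and let $S=Q_2|_Y$. Then $\rho=S_+$ if $\lambda_2=0$, and $\rho\asymp|S|$ if $\lambda_2>0$. If $\lambda_2=0$ and $S$ takes a negative value, then $Z$ has interior in $Y$, and $C_\lambda|_Y=0$. If $\lambda_2>0$ and $S$ is indefinite, then $S$ divides $C_\lambda|_Y$. Both situations imply (8). So $S$ is semidefinite, $Z=\ker S$, and, for $y=v+z$ with $v\in Z$ and $z\perp Z$,

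$$\rho(y)\asymp|z|^2,\qquad C_\lambda(y)=\langle b(v),z\rangle+O(|y||z|^2).$$

Here $b$ is a quadratic mapping, which is nonzero because (8) fails. From (7), we get $|z|^2\lesssim r|w|+r^3$ and $\gamma+|w|^2\lesssim r^2|z|$. Thus $|z|\lesssim r^{4/3}$ and $\kappa\ge10/3$.

For the reverse inequality, choose $v\in Z\setminus N$, and $z_0\in Y$ orthogonal to $Z$, with $\langle b(v),z_0\rangle=-1$. Balance the point $rv+\delta r^{4/3}z_0$. The displacement is $O(\delta^2r^{5/3}+r^2)$, and afterward

$$h_1=h_2=(-\delta+O(\delta^4))\,r^{10/3}+o(r^{10/3}).$$

Taking $\delta>0$ small, we conclude that $\kappa=10/3$.

*Case 2: $Z=N$.* Write $x=v+\xi$, with $v\in N$ and $\xi\in N^\perp$. We have $\max_iQ_i(\xi)\ge c|\xi|^2$, so $|\xi|\lesssim r^{3/2}$ at $x(r)$.

Applying Dines' theorem to the forms $Q_i-c|\xi|^2$, we see that some convex combination of $Q_1,Q_2$ is positive definite on $N^\perp$. The set of $\lambda$ in the simplex with $\lambda\cdot Q\ge0$ is therefore a segment with distinct endpoints $\lambda^1,\lambda^2$. Put $H_j=\lambda^j\cdot h$. If $H_1=H_2$ at some point, then $h_1$ and $h_2$ have this same value there. For $|v|\lesssim r$ and $|\xi|\lesssim r^{3/2}$,

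$$H_j=R_j(\xi)+\Gamma_j(v)+\langle b_j(v),\xi\rangle+O(r^4).\tag{9}$$

Here the $R_j$ are positive semidefinite, $R_1+R_2$ is positive definite on $N^\perp$, the $\Gamma_j$ are cubic, and the $b_j$ are quadratic.

We have $\Gamma_1\Gamma_2\le0$. Otherwise, by oddness, both are negative at some $v$. The convex set $C(v)+Q(N^\perp)$ then meets the open negative quadrant, because a separating $\lambda$ would belong to $[\lambda^1,\lambda^2]$ and satisfy $\lambda\cdot C(v)\ge0$. Points $rv+r^{3/2}\xi$ would then give $\kappa\le3$.

We may thus assume that $\Gamma_2(v)\ge0$ at $x(r)$, along a sequence $r\to0$. Let $\beta(v)$ be the projection of $b_2(v)$ onto $N^\perp\cap\ker R_2$. Adding the two relations (9) gives $|\xi|^2\lesssim|\Gamma_1(v)|$. Completing the square in $H_2$ then gives

$$\gamma+\Gamma_2(v)\lesssim|\beta(v)|\,|\Gamma_1(v)|^{1/2}.\tag{10}$$

In particular, $\beta\ne0$ and $\Gamma_1\ne0$. Moreover, the estimate

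$$|\beta(v)|\,|\Gamma_1(v)|^{1/2}\lesssim|v|^2|\Gamma_2(v)|^{1/2}\quad\text{on } N\tag{11}$$

cannot hold, since it would give $\gamma\lesssim r^4$.

If $\Gamma_2=0$, put $W=N$. If $\Gamma_2\ne0$, the failure of (11) excludes proportionality in Lemma 5.1. We then write $\Gamma_1=-LP_1$ and $\Gamma_2=LP_2$, and put $W=\ker P_2$. If $P_1|_W=0$, then $P_1\lesssim P_2$. If $\beta|_W=0$, then $|\beta(v)|\lesssim|v|P_2(v)^{1/2}$. Either would imply (11), so neither restriction vanishes. Two possibilities remain.

(i) $\Gamma_1|_W\ne0$. By (10), $\kappa\ge7/2$. Choose $v_0\in W$ with $\Gamma_1(v_0)<0$ and $\beta(v_0)\ne0$, and put $v_r=rv_0$. Then $-\Gamma_1(v_r)\asymp r^3$ and $\Gamma_2(v_r)=0$.

(ii) $\Gamma_1|_W=0$. Then $\Gamma_2\ne0$ and $L|_W=0$, so $L^2\lesssim P_2$. Now (10) gives

$$\gamma+|L(v)|^3\lesssim r^3|L(v)|^{1/2}.$$

Hence $|L(v)|\lesssim r^{6/5}$ and $\kappa\ge18/5$. Choose $v_0\in W$ with $P_1(v_0)>0$ and $\beta(v_0)\ne0$, and $v_1\in N$ with $L(v_1)=1$. Put $v_r=rv_0+\delta r^{6/5}v_1$. Then $-\Gamma_1(v_r)\asymp\delta r^{16/5}$ and $\Gamma_2(v_r)=O(\delta^3r^{18/5})$.

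In both situations, choose $e\in N^\perp\cap\ker R_2$ with $\langle\beta(v_0),e\rangle<0$. Then $R_1(e)>0$. By (9), $H_1-H_2$ vanishes at $v_r+se$ for some

$$s\sim(-\Gamma_1(v_r)/R_1(e))^{1/2}.$$

At this point,

$$h_1=h_2=\Gamma_2(v_r)+s\langle\beta(v_r),e\rangle+O(r^4).$$

In (i), this is at most $-cr^{7/2}$, so $\kappa=7/2$. In (ii), it is at most $(O(\delta^3)-c\delta^{1/2})r^{18/5}$, so $\kappa=18/5$. □

## 6. Study of Dependent Equalities

We begin with the number of derivatives that decide stability.

**Proof of Theorem 2.4(a).** Let $\psi=\tilde f-f$ have zero derivatives at 0 up to order $\lfloor k\rfloor+l-1$. Suppose that $\tilde f$ is not $(k,l)$-stable. There are a $C^l$ perturbation $\tilde f+\varphi(\epsilon,\cdot)$ and sequences $\epsilon_j\to0$ and $r_j$ such that $r_j/\epsilon_j^{1/k}\to\infty$ and

$$m_j=\min_{B_{r_j}}\operatorname{dist}(\tilde f+\varphi(\epsilon_j,\cdot),\mathcal K)>0.$$

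Decreasing the $r_j$, we may also assume that $r_j^{\lfloor k\rfloor+1}/\epsilon_j\to0$ and $r_j\ge\epsilon_j$.

Let $\chi$ be smooth, compactly supported, and equal to 1 on $[-1,1]\times B_1$. Put

$$\psi_j(\epsilon,x)=(\epsilon/\epsilon_j)\,\chi(\epsilon/r_j,\,x/r_j)\,\psi(x).$$

Then $\|\psi_j\|_{C^l}\lesssim r_j^{\lfloor k\rfloor+1}/\epsilon_j\to0$. Extract a subsequence along which $\epsilon_j$ and $r_j$ decrease and

$$\sum_{i>j}\|\psi_i\|_{C^l}<m_j.$$

Let $a_1=1$ and $a_j=1-\epsilon_j/\epsilon_{j-1}$, so that $\sum_{i\le j}a_i/\epsilon_i=1/\epsilon_j$. The sum $\Psi=\sum_ia_i\psi_i$ is $C^l$ and vanishes for $\epsilon=0$. On $B_{r_j}$, its first $j$ terms add up to $\psi$ when $\epsilon=\epsilon_j$, and the remainder has norm less than $m_j$. Thus the perturbation $f+\varphi+\Psi$ of $f$ has no solution in $B_{r_j}$ for $\epsilon=\epsilon_j$, and $f$ is not $(k,l)$-stable. □

The remaining examples all have the following form, in the variables $t$, $x_1,\dots,x_d$, and $y_0,\dots,y_d$:

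$$x_j^2-t^2=0,\qquad ty_j-x_jy_{j-1}=0,\qquad 1\le j\le d,\tag{12a}$$

$$y_0y_d-x_1\cdots x_d\,G=0,\tag{12b}$$

$$-t\le0.\tag{12c}$$

The function $G$ will be specified. When $t>0$, (12a) gives $x_j=s_jt$ with $s_j=\pm1$, and $y_d=\sigma(s)y_0$, where $\sigma(s)=s_1\cdots s_d$. A perturbation of (12b) that removes all solutions has to follow the sign $\sigma$. We exploit the fact that a polynomial of degree less than $d$ cannot do so, which is the parity argument of Minsky and Papert (Ref. 15).

The *test perturbation* replaces $G$ by $G-\epsilon$, and (12c) by $\epsilon-t\le0$. Its solutions satisfy $y_0^2=t^d(G-\epsilon)$, and therefore

$$t>0,\qquad G\ge\epsilon.\tag{13}$$

**Lemma 6.1.** Let $1\le d\le k-1$. Take either $G=t^k$ with $k$ an integer, or $G=|x_1|^k$ with $d=1$. Then (12) is $(k,d+1)$-stable.

**Proof.** Let $\varphi=f^\epsilon-f$ come from a $C^{d+1}$ perturbation, and let $\varphi_0$ be its component in (12b). The derivatives of $\varphi$ in $(t,x,y)$ up to order $d$ are $O(\epsilon)$. Fix $t=M\epsilon^{1/k}$, with $M$ large. The constants below do not depend on $M$. The perturbed inequality holds.

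The sum $\sum_s\sigma(s)\varphi_0(\epsilon,t,ts,0)$ is the integral of $\partial_{x_1}\cdots\partial_{x_d}\varphi_0$ over $[-t,t]^d$. We can therefore fix $s$ with

$$\sigma(s)\varphi_0(\epsilon,t,ts,0)\le O(\epsilon t^d).$$

Use as coordinates $y_0$ and

$$\alpha_j=s_jx_j-t,\qquad\beta_j=y_j-x_jy_{j-1}/t.$$

Consider the box $0\le y_0\le t$, $|\alpha_j|\le M_1\epsilon/t$, $|\beta_j|\le M_1\epsilon/t$. The perturbed equations (12a) read

$$2t\alpha_j+\alpha_j^2+O(\epsilon)=0,\qquad t\beta_j+O(\epsilon)=0.$$

Choose $M_1$ large, and then $M$ large, noting that $\epsilon/t^2\le M^{-2}$. These left-hand sides then have the signs of $\alpha_j$ and $\beta_j$ on the corresponding faces.

Multiply the perturbed left-hand side of (12b) by $\sigma(s)$. On the face $y_0=t$, it is at least $t^2/2-O(t^3+\epsilon)>0$. On the face $y_0=0$, we have $|x-ts|+|y|=O(\epsilon/t)$, so it is at most

$$-ct^{k+d}+O(\epsilon t^d+\epsilon^2/t).$$

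This is negative for large $M$, because $\epsilon=(t/M)^k$ and $2k-1\ge k+d$. The Poincaré–Miranda theorem gives a solution in the box, and its norm is $O(t)$. □

**Proof of Theorems 2.1(a) and 2.4(b).** For real $k\ge2$, take $d=1$ and $G=|x_1|^k$. The data are $C^{\lceil k\rceil}$, and Lemma 6.1 gives stability of order $k$. By (13), the test perturbation forces $t\ge\epsilon^{1/k}$, so no smaller order is possible.

For an integer $k\ge2$, take $d=k-1$, and compare $G=t^k$ with $G=0$. The two systems differ by one monomial of degree $2k-1$. The first is $(k,k)$-stable by Lemma 6.1. By (13), the test perturbation of the second is infeasible. □

The interval $(2,3)$, which is forbidden in Theorems 2.2 and 2.3, is reached even by polynomial data.

**Lemma 6.2.** For every rational $k\in(2,3)$, there is a $(k,2)$-stable system of cubic polynomials that has a polynomial perturbation with $\operatorname{dist}(0,D^\epsilon)\ge\epsilon^{1/k}$.

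**Proof.** Write $k=2+2a/b$, with positive integers $2a<b$. In (12), take $d=1$ and $G=|z_a|^2$. Here $z_1,\dots,z_{b-1}$ are new complex variables, subject to

$$tz_{j+1}-z_1z_j=0,\qquad1\le j\le b-1,\tag{14}$$

where $z_b$ stands for $t^2$. For $t>0$, these equations give $z_j=tu^j$ with $u^b=t$, so $G=t^k$. The last assertion follows from (13).

Now take any $C^2$ perturbation, with complex components $\varphi_j$ in (14). Choose $t$ equal to $M\epsilon^{1/k}$ or $2M\epsilon^{1/k}$, so that

$$|\varphi_{b-1}(\epsilon,0)+t^3|\ge t^3/3.\tag{15}$$

One of the two choices works, by the triangle inequality. Put $\eta=\epsilon/t^2=O(t^{2a/b})$ and $c_j=\varphi_j(\epsilon,0)/t^2=O(\eta)$. Define monic polynomials by

$$p_1(u)=u,\qquad p_{j+1}(u)=up_j(u)-c_j,\qquad\pi(u)=p_b(u)-t.$$

All roots of $\pi$ tend to 0 with $\epsilon$. By (15), one of them has modulus at least $\varrho_0=(t/3)^{1/b}$. Choose $\varrho\in[\varrho_0/2,\varrho_0)$ at distance at least $\varrho_0/(4b+4)$ from the modulus of every root. Then $|\pi|\ge ct$ on the boundary of the annulus $\varrho\le|u|\le1$, and $\pi$ has positive degree on this annulus.

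Put $u_j=z_j/t$. Use as coordinates $u=u_1$ and

$$w_j=u_{j+1}-uu_j+c_j,\qquad1\le j\le b-2.$$

Consider the product of the annulus, the disks $|w_j|\le M_2\eta t$, and the box of Lemma 6.1, with $s=\pm1$ chosen so that $s\varphi_0(\epsilon,0)\le0$. On this product, all the original variables are $O(t)$. Hence $\varphi=\varphi(\epsilon,0)+O(\epsilon t)$, and $u_j=p_j(u)+O(\eta t)$. After division by $t^2$, the perturbed equations (14) become

$$w_j+O(\eta t)=0,\qquad-\pi(u)+O(\eta t)=0.$$

For $M_2$ large and then $\epsilon$ small, the errors are smaller than $|w_j|$ and $|\pi(u)|$ on the respective boundaries.

Moreover, $|u_a|\ge\varrho^a-O(\eta)\ge ct^{a/b}$, so $ct^k\le G\lesssim t^2$. The sign conditions on the faces of the box therefore hold as before. In particular, on $y_0=0$ the bound is $-ct^{k+1}+O(\epsilon t)<0$.

The linear homotopy from the perturbed equations, with (12b) multiplied by $s$, to

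$$(\alpha_1,\ \beta_1,\ y_0-t/2,\ w_1,\dots,w_{b-2},\ -\pi(u))$$

thus has no zero on the boundary of the product. The latter mapping has nonzero degree, so there is a solution of norm $O(t)$. □

## 7. Rationality in Finite Codimension

Let $\mathcal G$ be the group of matrices

$$\begin{pmatrix}A&0\\B&\Lambda\end{pmatrix},$$

where $A$ is an invertible $p\times p$ matrix and $\Lambda$ is a positive diagonal $q\times q$ matrix. It preserves $\mathcal K$. The module in Definition 2.3 is the extended tangent space for the equivalence $f\mapsto U\cdot(f\circ X)$, where $X$ is a local diffeomorphism and $U$ is smooth with values in $\mathcal G$. This is Tougeron's $G$-equivalence (Ref. 16), to which the determinacy and unfolding theorems of Damon apply (Ref. 17). For $f$ of finite codimension, they state the following.

(F1) $f$ is equivalent to a polynomial mapping.

(F2) Let polynomial mappings $v_1,\dots,v_\tau$ span a complement of the module, and put $F(a,x)=f(x)+\sum_ia_iv_i(x)$. Every $C^\infty$ perturbation can be written

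$$f^\epsilon(x)=U(\epsilon,x)\,F(a(\epsilon),X(\epsilon,x)),$$

with $a,X,U$ smooth, $a(0)=0$, $X(0,x)=x$, and $U$ with values in $\mathcal G$.

We also need a standard genericity property.

(F3) A polynomial system acquires finite codimension when a generic homogeneous polynomial mapping of any given positive degree is added to it.

Indeed, the complexification of $\mathcal G$ has finitely many orbits. By the algebraic Sard theorem, the generic sum is transverse to them on $\mathbb C^n\setminus\{0\}$. The generators of the module then span $\mathbb C^{p+q}$ at every nonzero point, and the Nullstellensatz gives (F3).

These facts reduce the problem to smooth curves in a finite-dimensional space. Such curves may have flat terms, and so their individual exponents need not be rational. The next lemma deals with this.

**Lemma 7.1.** Let $\Delta:\mathbb R^\tau\to[0,1]$ be semialgebraic. There is an integer $N$ with the following property. Let $a$ be a $C^\infty$ curve with $a(0)=0$, let $\theta>0$, and suppose that $\Delta(a(\epsilon))$ is not $O(\epsilon^\theta)$. Then there are $\theta'\in N^{-1}\mathbb Z$, with $\theta'<\theta$, and a $C^\infty$ curve $\tilde a$, with $\tilde a(0)=0$, such that

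$$\limsup_{\epsilon\to0^+}\ \Delta(\tilde a(\epsilon))/\epsilon^{\theta'}>0.$$

**Proof.** The upper semicontinuous envelope $\Delta^*$ of $\Delta$ is semialgebraic. Choose a finite semialgebraic stratification of $\mathbb R^\tau$, satisfying the frontier condition, such that on each stratum $\Delta^*$ is continuous and satisfies an equation

$$\sum_{\nu\in J}P_\nu(a)\,\Delta^*(a)^\nu=0.\tag{16}$$

Here $J$ is finite and nonempty, and the polynomials $P_\nu$ have no zero on the stratum. Let $N$ be the factorial of the largest $\nu$ that occurs.

Take $\epsilon_j\to0$ with $\Delta(a(\epsilon_j))/\epsilon_j^\theta\to\infty$. Call a sequence *negligible* if it is $O(\epsilon_j^m)$ for every $m$. Let $W$ be a stratum of least dimension such that $\operatorname{dist}(a(\epsilon_j),W)$ is negligible along a subsequence. Pass to this subsequence, and choose $b_j\in W$ with $|b_j-a(\epsilon_j)|$ negligible. By minimality, there is $m_0$ such that $\operatorname{dist}(b_j,\overline W\setminus W)\ge\epsilon_j^{m_0}$ for large $j$.

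For $s>0$, the set

$$W_s=\{b\in\overline W;\ |b|\le1,\ \operatorname{dist}(b,\overline W\setminus W)\ge s\}$$

is a compact subset of $W$. Let $\omega(s)$ be the supremum of the $\omega\le1$ such that

$$b\in W_s,\quad|a'-b|<\omega\quad\Longrightarrow\quad\Delta^*(a')\le\Delta^*(b)+s.$$

It is positive, by upper semicontinuity and by continuity on $W$. The functions $\omega(s)$ and $\min_{W_s}|P_\nu|$ are positive and semialgebraic. For small $s$, they are therefore bounded below by a power of $s$.

Apply this with $s=\epsilon_j^m$, where $m>\max(m_0,\theta)$. First, $\Delta(a(\epsilon_j))\le\Delta^*(b_j)+\epsilon_j^m$, so

$$\Delta^*(b_j)/\epsilon_j^\theta\to\infty.$$

Second, the smooth functions $P_\nu\circ a$ are not flat at 0, so $|P_\nu(b_j)|\asymp\epsilon_j^{n_\nu}$ with integers $n_\nu$.

The two largest terms of (16) are comparable. Along a subsequence, it follows that $\Delta^*(b_j)\asymp\epsilon_j^{\theta'}$, with $\theta'\in N^{-1}\mathbb Z$ and $\theta'<\theta$.

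Finally, choose $a_j$ with $|a_j-b_j|$ negligible and $\Delta(a_j)\ge\Delta^*(b_j)/2$. We may assume that $\epsilon_{j+1}<\epsilon_j/4$. Add to $a$ rescaled copies of a fixed bump function, centered at $\epsilon_j$, with radius $\epsilon_j/2$ and height $a_j-a(\epsilon_j)$. The heights are negligible, so the resulting curve $\tilde a$ is $C^\infty$. It satisfies $\tilde a(\epsilon_j)=a_j$. □

**Proof of Theorem 2.1(b).** By (F1), we may assume that $f$ is polynomial. Put

$$\Delta(a)=\min\big(1,\ \operatorname{dist}(0,\{x;\ F(a,x)\in\mathcal K\})\big).$$

In (F2), we have $X(\epsilon,0)=O(\epsilon)$. Hence $(k,\infty)$-stability means that $\Delta(a(\epsilon))=O(\epsilon^{1/k})$ for every smooth curve with $a(0)=0$.

Let $\theta^*=1/\kappa_\infty$. Every number $\theta'$ provided by Lemma 7.1 is at least $\theta^*$. The hypothesis of the lemma therefore cannot hold with $\theta=\theta^*$, so $\kappa_\infty$ is attained. If $\theta^*<1$, the lemma provides a point of $N^{-1}\mathbb Z$ in $[\theta^*,\theta)$ for every $\theta\in(\theta^*,1]$. Thus $\theta^*$ is rational. The interval $(1,2)$ is excluded by part (a).

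It remains to realize the values in finite codimension. For $k=1$, $k=2$, or a rational $k\ge3$, apply (F3) to the examples of Section 4, adding terms of degree greater than $k$. By Theorems 2.2 and 2.3, the exponent is unchanged.

For a rational $k\in(2,3)$, apply (F3) to the system of Lemma 6.2. Terms of high degree preserve $(k,2)$-stability, by Theorem 2.4(a). For the test perturbation of the original system,

$$\min\{\operatorname{dist}(f^\epsilon(x),\mathcal K);\ |x|\le\epsilon^{1/k}/2\}$$

is a positive semialgebraic function of $\epsilon$. For small $\epsilon$, it is therefore at least $\epsilon^m$ for some $m$. Terms of degree greater than $mk$ create no solution in this ball. Hence $\kappa_\infty=k$. □

**Remark 7.1.** Three points are not settled here: which rationals of $(4,13/3)$ belong to $\Sigma_2$; whether finite values of $\kappa_\infty$ are rational for systems of infinite codimension with dependent equality gradients; and whether the order $k+l-1$ in Theorem 2.4(a) is optimal for every $l>k$.
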